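\documentclass{scrartcl}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,enumerate,natbib}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{thm}[proposition]{Theorem}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{remark}[proposition]{Remark}

\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\pos}{pos}
\DeclareMathOperator{\OPT}{OPT}
\DeclareMathOperator*{\AND}{AND}
\DeclareMathOperator*{\OR}{OR}

\begin{document}
\title{The value of a flexible window in forward improvement iteration}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The forward improvement iteration of \cite{CIL} for optimal stopping may use a different look-ahead window in every step. We determine what this freedom is worth on finite state spaces, when solving a linear system costs $c\in\N$ and a matrix-vector product costs $1$. The constant window $c+1$ is always within the factor $\rho=2-1/(c+1)$ of the best sequence of windows. Varying windows can beat every constant window by a factor arbitrarily close to $\rho$. However, unless $\mathrm P=\mathrm{NP}$, no polynomial-time rule for choosing the windows guarantees a factor smaller than $\rho$.
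\end{abstract}

\section{Introduction}
Let $Z$ be a Markov chain on a finite set $S$, and consider the stopping problem
\[
v(z)=\sup_\tau E_z\Big[\Big(\prod_{i=0}^{\tau-1}\alpha(Z_i)\Big)g(Z_\tau)\Big].
\]
Forward improvement iteration finds the optimal stopping set by deleting states from a candidate set $B$. In the version of \cite{CIL}, a step with \emph{window} $k$ deletes $z$ if, for some $p\le k$, it is better to wait for $p$ periods and then stop in $B$ than to stop at $z$. Such a step requires the solution of one linear system and $k$ matrix-vector products. \cite{CIL} let the window depend on the step and prove convergence for every choice. In their experiment they compare constant windows and find that $5$ works well. Two questions remain: how much can a varying window save, and how should it be chosen?

We answer both in the model where a step with window $k$ costs $c+k$, with $c\in\N$. The answer is governed by the number
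\[
\rho=\frac{2c+1}{c+1}.
\]
A short comparison argument shows that the constant window $c+1$ never costs more than $\rho$ times the best sequence of windows. This factor cannot be lowered even by choosing the constant window with hindsight. So flexibility can save almost half of the work when $c$ is large, and one may hope to secure part of this saving by a rule that inspects the chain and the iterates. Our main result says that, in the worst case, no part of it can be secured efficiently: for every fixed $c$, approximating the least cost within any constant factor below $\rho$ is NP-hard. Unless $\mathrm P=\mathrm{NP}$, the constant window $c+1$ therefore has the best guarantee among all polynomial-time rules.

\subsection{Some related literature}
The algorithm with window $1$ is analysed in \cite{Irle} and \cite{MV}. A window parameter was introduced for finite horizons by \cite{KS}, and Lemma~\ref{lem:improve} below is their improvement inequality in the present setting; see also \cite{DLSV} for an infinite horizon and for the comparison of windows. \cite{RW} show that policy iteration for discretised American options can need a number of steps linear in the number of states. For general Markov decision processes, \cite{RHMCD} adapt the depth of a look-ahead in order to reduce the total work. We know of no earlier guarantee relative to the best sequence of windows, and of no hardness result for finding it. The balancing of the two costs in our upper bound is the rent-or-buy principle, see \cite{KMRS}.

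The lower bound draws on several ideas from other areas. Circuits have been simulated by policy iteration on general decision processes in \cite{FS}. Our simulation is different, since only stopping decisions are available and each state changes its decision at most once. The resulting scheduling problem resembles the shortest common supersequence problem, for which \cite{JL} amplify gaps by a product construction. Words that oscillate on widely separated scales appear in \cite{BM}, and in the hardness proofs for shop scheduling of \cite{MS}. \cite{GHS} use such words, with an outer code, for list decoding from insertions and deletions. Lemma~\ref{lem:code} adapts their construction to our costs, with a greedy outer code as in \cite{SZ}, and we prove it in full. The only deep result that we use without proof is the PCP theorem.

\subsection{Structure of the paper}
Section~\ref{sec:setting} contains the cost model and the results. The upper bound is proved in Section~\ref{sec:compare}. In Section~\ref{sec:circuits} we build stopping problems on which the iteration behaves like a circuit with delays, and in Section~\ref{sec:proof} we use them to prove hardness. Two combinatorial lemmata are proved in the appendix.

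\section{Setting and main results}\label{sec:setting}
Let $S$ be finite, let $\Pi$ be the transition matrix of $Z$, and let $g:S\to\R$ and $\alpha:S\to[0,1]$. Put $\Psi_{z,y}=\alpha(z)\Pi_{z,y}$ and $X_t=g(Z_t)\prod_{i<t}\alpha(Z_i)$. Let $S_0$ be the set of absorbing states with $\alpha=1$. We assume throughout that the restriction of $\Psi$ to $S\setminus S_0$ has spectral radius less than $1$. This holds, for instance, if $\alpha<1$. Then $X$ is bounded and converges almost surely to a limit $X_\infty$, so the assumptions of \cite{CIL} are satisfied.

Stopping is allowed in a given set $B^0$ with $S_0\subseteq B^0\subseteq S$. We write $v$ for the value under this constraint and $F=\{z\in B^0: g(z)=v(z)\}$. For $S_0\subseteq B\subseteq B^0$, let $h_B(z)$ be the expected pay-off of stopping at the first entrance into $B$. It is determined by the linear system
\[
h_B=g\ \text{ on }B,\qquad h_B=\Psi h_B\ \text{ on }S\setminus B.
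\]
By \cite[Section 5]{CIL}, the improvement step with window $k\in\N$ is
\[
B^{*k}=\{z\in B:\ g(z)\ge\Psi^ph_B(z)\text{ for }p=1,\dots,k\}.
\]
It never deletes a state of $S_0$. Since $\Psi^ph_B\le v$, it never deletes a state of $F$ either.

A \emph{schedule} is a finite sequence $\kappa=(k_1,\dots,k_N)$ of windows. It generates the sets $B^t=(B^{t-1})^{*k_t}$. Its \emph{error} is $\max_z(v(z)-h_{B^N}(z))$, and it \emph{solves} the problem if $B^N=F$. Solving schedules exist by the main theorem of \cite{CIL}. We fix $c\in\N$ and put
\[
\cost(\kappa)=\sum_{t=1}^N(c+k_t),\qquad w=c+1,\qquad s=2c+1,\qquad \rho=s/w.
\]
Let $\OPT$ be the least cost of a solving schedule.

\begin{thm}\label{thm:upper}
Let a schedule $\kappa$ end at the set $B$. Then the constant window $c+1$ reaches, at a cost of at most $\rho\cost(\kappa)$, a set $A\subseteq B$ with $h_A\ge h_B$. In particular, it solves the problem at a cost of at most $\rho\OPT$.
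\end{thm}

The lower bounds hold for a narrow class of problems, and even if only a rough approximation is required. Call a problem \emph{plain} if its data are rational, $\alpha\equiv1$, $B^0=S$, $0\le g\le1$, and there is exactly one absorbing state.

\begin{thm}\label{thm:gap}
For all $c\in\N$, $b\in\N_0$ and $\eps>0$ there is a plain problem on which every schedule that changes its window at most $b$ times and has error less than $1/2$ costs at least $(\rho-\eps)\OPT$.
\end{thm}

The main result of the paper is the next theorem.

\begin{thm}\label{thm:hard}
Fix $c\in\N$ and $1\le\rho'<\rho$. Given a plain problem and an integer $T$, it is NP-hard to distinguish between the following cases:
\begin{enumerate}[(i)]
\item some schedule of cost at most $T$ solves the problem;
\item every schedule of cost at most $\rho'T$ has error at least $1/2$.
\end{enumerate}
\end{thm}

\begin{corollary}
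Fix $c\in\N$ and $\rho'<\rho$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm returns, for every plain problem, a schedule with error less than $1/2$ and cost at most $\rho'\OPT$.
\end{corollary}

Indeed, we may take $\rho'\ge1$ rational, and comparing the cost of the returned schedule with $\rho'T$ would separate the two cases. The algorithm may read the whole problem and simulate the iteration, and its own work is not charged. So the corollary covers adaptive rules as well.

\begin{remark}
These results concern the cost of forward improvement iteration, not the complexity of the stopping problem, which is a linear program. They refer to the cost $c+k$ per step. Implementations that precompute powers of $\Psi$, or whose cost per linear system varies during the run, are not covered.
\end{remark}

\section{Comparison of schedules}\label{sec:compare}
All candidate sets in this section lie between $S_0$ and $B^0$. The assumption on the spectral radius gives a maximum principle: if $u\le0$ on $B$ and $u\le\Psi u$ off $B$, then $u\le0$.

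\begin{lemma}\label{lem:improve}
For $0\le p\le k$ we have $h_{B^{*k}}\ge\Psi^ph_B$.
\end{lemma}

\begin{proof}
Let $u=\max_{0\le p\le k}\Psi^ph_B$. On $B^{*k}$ we have $u=g$. At any other state $z$ the maximum is attained at some $p\ge1$, because either $z\notin B$ and $h_B(z)=\Psi h_B(z)$, or $z$ is deleted from $B$. Hence $u(z)\le\Psi u(z)$. Apply the maximum principle to $u-h_{B^{*k}}$.
\end{proof}

Call $A$ \emph{good} if $h_A\ge g$ on $B^0$. The set $B^0$ is good, and by Lemma~\ref{lem:improve} so is every set generated by a schedule. The next lemma shows that splitting a window loses no progress.

\begin{lemma}\label{lem:split}
Let $A_0\subseteq B$, where $A_0$ is good, and let $A_i=A_{i-1}^{*k_i}$ for $i=1,\dots,l$. Then $h_{A_0}\ge h_B$, and $A_l\subseteq B^{*k}$ for every $k\le k_1+\dots+k_l$.
\end{lemma}

\begin{proof}
The first assertion is the maximum principle for $h_B-h_{A_0}$. Put $K_i=k_1+\dots+k_i$. Lemma~\ref{lem:improve} gives $h_{A_i}\ge\Psi^{K_i}h_B$ by induction. For $z\in A_l$ and $K_{i-1}<p\le K_i$ we have $z\in A_i$, so
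\[
g(z)\ge\Psi^{p-K_{i-1}}h_{A_{i-1}}(z)\ge\Psi^ph_B(z).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Replace each window $k$ of $\kappa$ by $l=\lceil k/w\rceil$ windows of size $w$. By Lemma~\ref{lem:split} and induction, the new schedule ends at a set $A\subseteq B$ with $h_A\ge h_B$. Since $c+k\ge c+(l-1)w+1=lw$, the replacement costs $ls\le\rho(c+k)$. If $B=F$, then $A=F$.
\end{proof}

\begin{remark}
\cite{CIL} also suggest testing only the distances $p$ in some set $D\subseteq\N$. If $D$ is finite and such a step costs $c+\max D$, nothing is gained. The resulting set contains $B^{*\max D}$, and Lemma~\ref{lem:split} does not require $B$ to be good. Hence the windows $\max D$ do at least as well at the same cost.
\end{remark}

\section{Delay circuits}\label{sec:circuits}
A \emph{circuit} is a finite acyclic directed graph with one source and one sink $o$, distinct from the source. Its vertices are called gates. Each edge has a \emph{delay} $d\in\N$. Each gate $u$ other than the source has in-degree $\Delta_u\ge1$ and is of type OR or AND. We put $r_u=1$ in the first case and $r_u=\Delta_u$ in the second.

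Given a schedule, extend it by windows $1$ and write $K_t=k_1+\dots+k_t$. The source \emph{fires} at step $0$. If $u$ fires at step $\varphi(u)$, then an edge of delay $d$ leaving $u$ \emph{delivers} at the first step $t$ with
\[
K_t\ge K_{\varphi(u)}+d.
\]
A gate $u$ fires as soon as $r_u$ of its incoming edges have delivered. Thus a chain of unit delays needs many steps whatever the windows are, whereas a long delay needs many matrix-vector products however they are distributed over the steps.

A \emph{word} is a finite sequence of delays. The source \emph{accepts} the empty word. An edge of delay $d$ accepts $xd$ if its tail accepts $x$. Any other gate $u$ accepts a word if at least $r_u$ of its incoming edges do, and the circuit accepts the words accepted by $o$. For a word $x$, let $\widehat x$ be the schedule obtained by replacing each entry $d>1$ by the two windows $d-1,1$.

\begin{proposition}\label{prop:circuit}
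Given a circuit with largest delay $d_{\max}$ and $H\in\N$, one can construct a plain problem with the following properties, in time polynomial in $H$ and the sum of the delays.
\begin{enumerate}[(a)]
\item A schedule $(k_1,\dots,k_N)$ with $K_N<H$ and $\varphi(o)>N$ has error at least $1/2$.
\item If the circuit accepts $x$, then $\widehat x$ followed by the windows $1,d_{\max}$ solves the problem.
\end{enumerate}
\end{proposition}

Each gate will be a path of $H$ states that ends at the largest pay-off. The path is too long for the windows to see through it. Its states have weak links to the inputs of the gate, and a change in these inputs deletes all of them at once. The next linear system then transports the large pay-off to the start of the path.

\begin{proof}
\emph{Construction.} Put $\beta=1/(8\max_u\Delta_u)$ and $\eta=\beta/H$. There is an absorbing state $\partial$, which we call the \emph{head} of the source. Every other gate $u$ has states $u_1,\dots,u_H$, and its head is $u_1$.

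An edge of delay $d$ leaving $u$ has $d-1$ \emph{wire states}. They form a deterministic path into the head of $u$, at distances $d-1,\dots,1$ from it. The \emph{port} of the edge is the state at distance $d-1$, which is the head itself if $d=1$.

Let $\mu_u$ be the probability measure that gives mass $1/2$ to $o_1$ and mass $1/(2\Delta_u)$ to the port of each edge entering $u$. From $u_i$ the chain moves to $u_{i+1}$ with probability $1-\eta$, where $u_{H+1}=\partial$. With probability $\eta$ it moves according to $\mu_u$. Every state leads to $\partial$, so the standing assumption holds with $\alpha\equiv1$.

Set $g=1-\gamma/2$, where $\gamma(\partial)=0$, $\gamma=1-\beta$ on wire states, and for $1\le i\le H$
\[
\gamma(u_i)=\theta_u+(1-\theta_u)(1-\eta)^{1-i},\qquad \theta_u=1-\frac{2r_u-1}{4\Delta_u}.
\]
Then $1=\gamma(u_1)\le\gamma(u_i)\le(1-\beta)^{-1}<2$ and
\begin{equation}\label{eq:balance}
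\gamma(u_i)\ge(1-\eta)\gamma(u_{i+1})+\eta\theta_u,\quad\text{with equality for }i<H.
\end{equation}
The problem is plain, $v\equiv1$ and $F=\{\partial\}$. Write $e_t=2(1-h_{B^t})$. Then $e_t=\gamma$ on $B^t$ and $e_t=\Pi e_t$ off $B^t$. Since $B^t$ is good, $0\le e_t\le\gamma$. A state $z\in B^{t-1}$ survives step $t$ if and only if $\Pi^pe_{t-1}(z)\ge\gamma(z)$ for $p=1,\dots,k_t$.

\emph{Proof of (a).} We show by induction on $t=0,\dots,N$:
\begin{enumerate}[(1)]
\item if $\varphi(u)>t$, then $u_i\in B^t$ for $1\le i\le H-K_t$;
\item a wire state at distance $j$ from the head of $u$ lies in $B^t$ if $K_t<K_{\varphi(u)}+j$.
\end{enumerate}
Both hold for $t=0$. Assume them for $t-1$, write $e=e_{t-1}$, and let $0\le p\le k_t$. If $\varphi(u)\ge t$, then $u_{1+p}\in B^{t-1}$ because $K_t<H$. Hence
\begin{equation}\label{eq:head}
\Pi^pe(u_1)\ge(1-\eta)^p\gamma(u_{1+p})\ge1-\beta.
\end{equation}
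Next let $z$ be a wire state at distance $j$ from the head of $u$, or that head itself with $j=0$. We claim that
\begin{equation}\label{eq:wire}
K_{t-1}+p<K_{\varphi(u)}+j\quad\Longrightarrow\quad\Pi^pe(z)\ge1-\beta.
\end{equation}
If $p<j$, this follows from (2) for the state at distance $j-p$. If $p\ge j$, the hypothesis forces $\varphi(u)\ge t$, and \eqref{eq:head} applies with $p-j$ in place of $p$. Assertion (2) for $t$ follows from \eqref{eq:wire}.

Now let $\varphi(u)>t$ and $p<k_t$. At most $r_u-1$ edges entering $u$ have delivered by step $t$. At the ports of the others, $\Pi^pe\ge1-\beta$ by \eqref{eq:wire} with $j=d-1$. The same bound holds at $o_1$ by \eqref{eq:head}. Therefore
\[
\mu_u(\Pi^pe)\ge1-\frac{r_u-1}{2\Delta_u}-\beta\ge\theta_u.
\]
We have $\Pi^{p+1}e(u_i)=(1-\eta)\Pi^pe(u_{i+1})+\eta\mu_u(\Pi^pe)$. Together with \eqref{eq:balance}, induction on $p$ gives $\Pi^pe(u_i)\ge\gamma(u_i)$ whenever $p\le k_t$ and $i+p\le H-K_{t-1}$. This proves (1) for $t$.

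In particular $o_1\in B^N$, so $h_{B^N}(o_1)=g(o_1)=1/2$.

\emph{Proof of (b).} Call a gate \emph{open} if all its states have been deleted; the source is always open. Call an edge open if its tail is open and its wire states have been deleted. At the head of an open gate $u$ other than the source,
\[
e_t(u_1)=\big(1-(1-\eta)^H\big)\mu_u(e_t)\le\beta,
\]
since $e_t\le\gamma\le1$ at all heads and ports. Thus $e_t\le\beta$ at the port of every open edge. This has two consequences.

First, an edge of delay $d$ with an open tail is open after one further step with window at least $d-1$, because $\beta<1-\beta$. If $d=1$, it is open already.

Second, suppose that $r_u$ edges entering $u$ are open, or that $o$ is open. Then
\[
\mu_u(e_t)\le1-\frac{r_u}{2\Delta_u}+\beta<\theta_u.
\]
By \eqref{eq:balance} and $e_t\le\gamma$, we get $\Pi e_t(u_i)<\gamma(u_i)$ for all $i\le H$. So $u$ is open after the next step.

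By induction on the length of $x$, every gate that accepts $x$ is open after the schedule $\widehat x$. Once $o$ is open, the window $1$ opens all gates, and the window $d_{\max}$ then opens all edges. Only $\partial$ remains.
\end{proof}

Every word defines a \emph{path circuit} whose consecutive delays are the entries of the word. We say that $(k_1,\dots,k_N)$ \emph{carries} the word if the sink of this circuit fires by step $N$. Starting earlier cannot delay any gate, so a schedule carries every word that is carried by a block of its consecutive steps. Our words will consist of \emph{pieces}
\[
\pi_f=(\underbrace{1,\dots,1}_{cf},\,w^2f),\qquad f\in\N,
\]
and we call $f$ the \emph{size} of the piece. Note that
\begin{equation}\label{eq:piece}
\cost(\widehat\pi_f)=cwf+w^2f+2c=swf+2c.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
Apply Proposition~\ref{prop:circuit} to the path circuit made of $f$ copies of $\pi_f$, with $H=s^2f^2$. Part (b) gives $\OPT\le swf^2+O(f)$. By (a), a schedule with error less than $1/2$ either costs at least $H$ or carries the word. In the second case, if the window changes at most $b$ times, then at least $f-b$ pieces are each passed with a constant window. Passing a piece with window $k$ costs at least
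\[
(cf+w^2f/k)(c+k)\ge(c+w)^2f=s^2f.
\]
So in both cases the cost is at least $s^2f(f-b)$. Let $f\to\infty$.
\end{proof}

\section{Proof of Theorem \ref{thm:hard}}\label{sec:proof}
We use the PCP theorem \citep{AS,ALMSS} in the following form. For some $\delta_0>0$, it is NP-hard to distinguish satisfiable 3-CNF formulas from those in which no assignment satisfies more than a fraction $1-\delta_0$ of the clauses. As in \cite{FGLSS}, this implies the next statement.

\begin{proposition}\label{prop:clique}
Fix $\delta>0$. Given a graph whose vertex set $W$ is partitioned into nonempty independent sets $W_1,\dots,W_n$, $n\ge2$, it is NP-hard to distinguish whether it has a clique of size $n$ or all its cliques have size at most $\delta n$.
\end{proposition}

\begin{proof}
Choose $l$ with $(1-\delta_0)^l\le\delta$. Take one part for each $l$-tuple of clauses, and in it one vertex for each choice of a literal from each of the $l$ clauses. Join vertices of different parts if their literals together contain no complementary pair. A satisfying assignment gives a clique of size $n$. Conversely, all clauses occurring in a clique with at least two vertices can be satisfied simultaneously. In the negative case such a clique has at most $(1-\delta_0)^ln$ vertices. By repeating the formula we may assume $n\ge\max(2,1/\delta)$.
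\end{proof}

The reduction rests on two facts. A short stretch of a schedule can favour only a bounded number of the words of a suitable code (Lemma~\ref{lem:code}). And if the graph has no large clique, then a bounded number is not enough to speed up a circuit that tests the edges of the graph on many nested scales (Lemma~\ref{lem:levels}).

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Choose a rational $\eps\in(0,1/3)$ with $\rho'(1+\eps)<\rho(1-3\eps)$. Put $q=24/\eps^2$ and $R=\lceil168/\eps^2\rceil$. Choose $r\in\N$ with $(3/4)^rq\le\eps$, and let $\delta=13^{-r}\eps$. Consider a graph as in Proposition~\ref{prop:clique}. We may assume that any two parts are joined by an edge, since otherwise there is obviously no clique of size $n$. Put $m=n^r$. Lemma~\ref{lem:code} provides an integer $L$ and words $x_p$ indexed by the sequences $p\in W^r$.

(1) \emph{The circuit.} Circuits are composed in series, written $\mathcal C;\mathcal C'$, by identifying the sink of $\mathcal C$ with the source of $\mathcal C'$. The AND or OR of several circuits is formed by identifying their sources and joining their sinks to a new sink of that type by edges of delay $1$. Every occurrence of a circuit in these operations is a new copy.

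For $p\in W^r$, let $\mathcal C_p$ be the path circuit of $x_p$. For a shorter sequence $p$ of vertices, define
\[
\mathcal C_p=\AND_{1\le i<i'\le n}\ \ \OR_{\substack{a\in W_i,\ a'\in W_{i'}\\ \text{adjacent}}}
\Big(\OR_{b\in W_1^{aa'}}\mathcal C_{pb}\ ;\ \dots\ ;\ \OR_{b\in W_n^{aa'}}\mathcal C_{pb}\Big).
\]
Here $W_i^{aa'}=\{a\}$, $W_{i'}^{aa'}=\{a'\}$, and $W_y^{aa'}=W_y$ for all other $y$. Apply Proposition~\ref{prop:circuit} to $\mathcal C_\emptyset$ with $H=ms^2L$, and let
\[
T=\lfloor(1+\eps)mswL\rfloor.
\]
As $r$ is a constant, all this takes polynomial time.

(2) \emph{A clique of size $n$ gives case (i).} Let $a_1\in W_1,\dots,a_n\in W_n$ form a clique. For $|p|<r$ define recursively the words
\[
x_p=x_{pa_1}\,1\,x_{pa_2}\,1\,\cdots\,x_{pa_n}\,1\,1\,1.
\]
By induction, $\mathcal C_p$ accepts $x_p$. The word $x_\emptyset$ consists of $m$ code words and at most $2(n+\dots+n^r)\le4m$ further unit delays. By Proposition~\ref{prop:circuit}(b), Lemma~\ref{lem:code}(a) and $L\ge R^2$,
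\[
\OPT\le m(1+1/R)swL+4mw+s+w^2L/R\le(1+3/R)mswL.
\]
Since $3/R\le\eps$ and $\OPT$ is an integer, $\OPT\le T$.

(3) \emph{Small cliques give case (ii).} Assume that all cliques have size at most $\delta n$. Fix a schedule of $N$ steps, extend it by windows $1$, and let $C_t=ct+K_t$ be the cost of the first $t$ steps. Put $\Lambda=(1-\eps)s^2L$. For $0\le\sigma<m$, let \emph{slot} $\sigma$ be the block of steps $t$ with $\sigma\Lambda\le C_{t-1}$ and $C_t\le(\sigma+1)\Lambda$. By Lemma~\ref{lem:code}(b), each slot carries $x_p$ for at most $q$ sequences $p\in W^r$.

For $p\in W_{i_1}\times\dots\times W_{i_l}$ put $\pos(p)=\sum_{y=1}^l(i_y-1)n^{r-y}$. This is the number of code words that precede a copy of $\mathcal C_p$ on any path through $\mathcal C_\emptyset$. Let
\[
O=\{(p,j)\in W^r\times\Z:\ 0\le\pos(p)-j<m\text{ and slot }\pos(p)-j\text{ carries }x_p\}.
\]
Then $|O|\le qm$. One should think of $j$ as the number of slots saved so far. Define maps $G_p:\Z\to\Z$ by
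\begin{equation}\label{eq:G}
G_p(j)=\begin{cases}
j+\mathbf 1_O(p,j),&|p|=r,\\[3pt]
\displaystyle\min_{i<i'}\ \max_{b_1,\dots,b_n}G_{pb_n}\circ\dots\circ G_{pb_1}(j),&|p|<r.
\end{cases}
\end{equation}
The maximum is over all $b_1\in W_1,\dots,b_n\in W_n$ such that $b_i$ and $b_{i'}$ are adjacent. These maps are nondecreasing, and $j\le G_p(j)\le j+n^{r-|p|}$.

Suppose that the source and the sink of a copy of $\mathcal C_p$ fire at steps $t$ and $t'$. We claim that, for integers $0\le j\le\pos(p)$,
\begin{equation}\label{eq:slots}
C_t\ge(\pos(p)-j)\Lambda\quad\Longrightarrow\quad C_{t'}\ge\big(\pos(p)+n^{r-|p|}-G_p(j)\big)\Lambda.
\end{equation}
Let first $|p|=r$. If $(p,j)\in O$, the claim follows from $t'\ge t$. If $(p,j)\notin O$, then the steps $t+1,\dots,t'$, which carry $x_p$, cannot all belong to slot $\pos(p)-j$. Hence $C_{t'}>(\pos(p)-j+1)\Lambda$.

For $|p|<r$ we use induction. Take a pair $i<i'$ that attains the minimum in \eqref{eq:G}. The AND gate fires after the branch of this pair. Go backwards through that branch, choosing at each of the displayed OR gates an edge that delivers first. This selects $b_1,\dots,b_n$, with $b_i$ adjacent to $b_{i'}$, and copies of $\mathcal C_{pb_1},\dots,\mathcal C_{pb_n}$ that are passed one after the other between steps $t$ and $t'$. Apply \eqref{eq:slots} to these copies in turn. Since $G_{pb_n}\circ\dots\circ G_{pb_1}(j)\le G_p(j)$, the claim follows.

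Lemma~\ref{lem:levels} gives
\[
G_\emptyset(0)\le(3/4)^rqm+13^r\delta m\le2\eps m.
\]
By \eqref{eq:slots} with $p=\emptyset$ and $j=0$,
\[
C_{\varphi(o)}\ge(1-2\eps)m\Lambda\ge(1-3\eps)ms^2L>\rho'T.
\]
If the schedule costs at most $\rho'T$, then $\varphi(o)>N$ and $K_N\le\rho'T<H$. By Proposition~\ref{prop:circuit}(a), its error is at least $1/2$.
\end{proof}

\appendix
\section{Some Lemmata}

\begin{lemma}\label{lem:code}
Fix $c\in\N$ and $\eps\in(0,1)$, and let $R=\lceil168/\eps^2\rceil$. Given $M\ge2$, one can construct in time polynomial in $M$ an integer $L\ge R^2$ and words $x_1,\dots,x_M$, with $L$ and the sums of the delays of order $\log M$, such that:
\begin{enumerate}[(a)]
\item all delays are at most $w^2L/R$, and $\cost(\widehat x_i)\le(1+1/R)swL$ for every $i$;
\item a schedule of cost at most $(1-\eps)s^2L$ carries $x_i$ for at most $24/\eps^2$ indices $i$.
\end{enumerate}
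\end{lemma}

\begin{proof}
Let $A=8^R$ and $l=R\lceil\log_2M\rceil$. A string in $\{1,\dots,A\}^l$ has a common subsequence of length $l/R$ with at most
\[
2^l\cdot2^l\cdot A^{l-l/R}=2^{-l}A^l
\]
such strings. A greedy search therefore finds $M\le2^l$ strings, no two of which have a common subsequence of that length. This takes polynomial time, because $A^l$ is polynomial in $M$.

In each string, replace every letter $y$ by a \emph{block} of $R^{A-y}$ pieces of size $R^y$. This defines $x_1,\dots,x_M$. The sizes of the pieces add up to $R^A$ in each block, and to $L=lR^A$ in each word. A word has at most $L/R$ pieces, so (a) follows from \eqref{eq:piece} and $l\ge R$.

For (b), represent a schedule of cost $C\le(1-\eps)s^2L$ by the interval $[0,C)$, divided into consecutive half-open intervals of lengths $c+k_t$. Define $\psi=w$ on the first $c$ units of each of them, and $\psi=-c$ on the remaining $k_t$ units. Inner products and norms refer to Lebesgue measure on $[0,C)$.

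Let the schedule carry a code word $x$, and consider a piece of size $f$ in its path circuit. Let $I$ be the interval formed by the $cf$ steps spent on the unit delays, and $J$ the adjacent interval formed by the steps spent on the long delay. Let $a$ and $b$ be the averages of $\psi$ over $I$ and $J$. Integrating $\psi+c$ over $I$ and $w-\psi$ over $J$ gives
\[
|I|(c+a)=sc^2f,\qquad |J|(w-b)\ge sw^2f.
\]
In particular $c+a$ and $w-b$ are positive. From $c^2\ge(c+a)(c-a)$ and $w^2\ge(w-b)(w+b)$ we get $|I|\ge sf(c-a)$ and $|J|\ge sf(w+b)$. Thus
\[
|I|+|J|\ge s^2f-\langle\psi,\chi\rangle,\qquad\text{where }\ \chi=sf\Big(\frac{\mathbf 1_I}{|I|}-\frac{\mathbf 1_J}{|J|}\Big).
\]
The function $\chi$ has integral zero and $\|\chi\|_1=2sf\le4wf$. Since $|I|\ge cwf$, $|J|\ge w^2f$ and $s\le3c$, we also have $\|\chi\|_\infty\le3/w$. Let $\chi_x$ be the sum of these functions over all pieces of $x$. Their supports are disjoint, so
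\begin{equation}\label{eq:corr}
\langle\psi,\chi_x\rangle\ge s^2L-C\ge\eps s^2L,\qquad\|\chi_x\|_2^2\le12L.
\end{equation}

We next show that for two different code words $x,x'$ carried by the schedule,
\begin{equation}\label{eq:orth}
\langle\chi_x,\chi_{x'}\rangle\le84L/R.
\end{equation}
Fix a piece of size $f'$ in one of the two words, with function $\chi'$. The function $\chi$ of a piece of the other word is orthogonal to $\chi'$ unless the interior of its support contains one of the three jump points of $\chi'$. This happens for at most three pieces. If such a piece has size less than $f'$, then its size is at most $f'/R$, and $|\langle\chi,\chi'\rangle|\le12f'/R$. Summing over the fixed piece in both words, pairs of different sizes contribute at most $72L/R$.

Pieces of equal size lie in blocks with equal letters. Join a block of $x$ to a block of $x'$ if they have the same letter and their intervals intersect. A matching in this bipartite graph preserves the order of the blocks. It therefore yields a common subsequence and has fewer than $l/R$ edges. By K\H onig's theorem, fewer than $l/R$ blocks meet all edges. The pairs involving one block contribute at most $4wR^A\cdot3/w$. So pairs of equal size contribute at most $12L/R$, and \eqref{eq:orth} follows.

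Suppose that the schedule carries $Q\ge1$ code words. We have $\|\psi\|_2^2\le w^2C\le s^4L$. The Cauchy--Schwarz inequality for $\psi$ and $\sum_x\chi_x$, together with \eqref{eq:corr} and \eqref{eq:orth}, gives
\[
(Q\eps s^2L)^2\le s^4L\,(12QL+84Q^2L/R).
\]
As $84/R\le\eps^2/2$, it follows that $Q\le24/\eps^2$.
\end{proof}

In the last lemma all intervals are intervals of integers. We consider a graph as in Section~\ref{sec:proof}, with an edge between any two parts. For a finite set $O\subseteq W^r\times\Z$ and $I\subseteq\Z$, let $N_p(I)$ be the number of pairs $(p',j)\in O$ such that $p'$ begins with $p$ and $j\in I$.

\begin{lemma}\label{lem:levels}
Assume that all cliques have size at most $\delta n$, and define $G_p$ by \eqref{eq:G}. If $|p|=r-l$ and $I=[j_-,j_+)$ with $j_-\le j_+\le G_p(j_-)$, then
\[
|I|\le(3/4)^lN_p(I)+13^l\delta n^l.
\]
\end{lemma}

\begin{proof}
For $l=0$, either $I$ is empty, or $I=\{j_-\}$ and $(p,j_-)\in O$. Assume the assertion for $l$ and let $|p|=r-l-1$. Put $\lambda=(3/4)^l$, $E=13^l\delta n^l$ and $D=6E$. The idea is that most points of $I$ can be crossed by long jumps of two different maps $G_{pb}$, because the other points force a clique.

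(1) \emph{Points covered twice.} For $b\in W$, let $U_b$ be the union of all intervals $[j,j')\subseteq I$ with $j+D\le j'\le G_{pb}(j)$. In a minimal subfamily with union $U_b$, each point lies in at most two intervals. So this subfamily has at most $2|U_b|/D$ members. Shorten them to disjoint intervals with the same union. By monotonicity of $G_{pb}$, the induction hypothesis applies to each of these, and
\[
|U_b|\le\lambda N_{pb}(I)+2E|U_b|/D.
\]
Hence $|U_b|\le\frac32\lambda N_{pb}(I)$. Summing over $b$, at most $\frac34\lambda N_p(I)$ points lie in two or more of the sets $U_b$.

(2) \emph{The remaining points.} Put $j_0=j_-$ and
\[
j_y=\min\Big(j_+,\ \max_{b\in W_y}G_{pb}(j_{y-1})\Big),\qquad y=1,\dots,n,
\]
and let $a_y\in W_y$ attain the maximum. Monotonicity and $G_p(j_-)\ge j_+$ give $j_n=j_+$. If $j_y-j_{y-1}<D$, let $Y_y=\emptyset$. Otherwise $[j_{y-1},j_y)\subseteq U_{a_y}$, and we let $Y_y$ consist of the points of this interval that lie in no $U_b$ with $b\ne a_y$. Then $|Y_y|\le n^l$, and by step (1)
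\begin{equation}\label{eq:count}
|I|\le\tfrac34\lambda N_p(I)+nD+\sum_{y=1}^n|Y_y|.
\end{equation}
Call $i$ \emph{critical} if $\sum_{y=i}^{i'}(|Y_y|-D)>0$ for all $i'\in\{i,\dots,n\}$, and let $\nu$ be the number of critical indices. As in the rising sun lemma, a scan from left to right splits $\{1,\dots,n\}$ into critical singletons and intervals over which the sum of $|Y_y|-D$ is at most $0$. Therefore
\begin{equation}\label{eq:sun}
\sum_{y=1}^n|Y_y|\le nD+\nu n^l.
\end{equation}

(3) \emph{Critical choices are forced.} Let $b_1\in W_1,\dots,b_n\in W_n$ satisfy $G_{pb_n}\circ\dots\circ G_{pb_1}(j_-)\ge j_+$. We claim that $b_i=a_i$ for every critical $i$.

Put $j'_0=j_-$, $j'_y=\min(j_+,G_{pb_y}(j'_{y-1}))$ and $I_y=[j'_{y-1},j'_y)$. Then $j'_y\le j_y$ and $j'_n=j_+$. Suppose that $i$ is critical and $b_i\ne a_i$. The set $Y=Y_i\cup\dots\cup Y_n$ lies in $[j_{i-1},j_+)$, so it is covered by $I_i,\dots,I_n$. We show by induction on $y\ge i$ that $|Y\cap I_y|\le D$.

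This is clear if $|I_y|<D$. Otherwise $I_y\subseteq U_{b_y}$. Then $I_y$ can meet $Y$ only in $Y_y$, and only if $b_y=a_y$. For $y=i$ the intersection is thus empty. For $y>i$, the induction hypothesis and criticality show that the number of points of $Y$ below $j'_{y-1}$ is at most
\[
(y-i)D<|Y_i|+\dots+|Y_{y-1}|.
\]
So some point of $Y_i\cup\dots\cup Y_{y-1}$ is at least $j'_{y-1}$. The interval $I_y$ does not contain this point, and hence ends before it. Thus $I_y$ misses $Y_y$ as well. This completes the induction. We obtain $|Y|\le(n-i+1)D$, which contradicts criticality and proves the claim.

(4) \emph{Conclusion.} Let $i<i'$ be critical. Since $G_p(j_-)\ge j_+$, there is a sequence as in step (3) in which $b_i$ and $b_{i'}$ are adjacent. So $a_i$ and $a_{i'}$ are adjacent. The vertices $a_i$ with $i$ critical thus form a clique, and $\nu\le\delta n$. By \eqref{eq:count} and \eqref{eq:sun},
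\[
|I|\le\tfrac34\lambda N_p(I)+(12\cdot13^l+1)\delta n^{l+1}\le(3/4)^{l+1}N_p(I)+13^{l+1}\delta n^{l+1}.\qedhere
\]
\end{proof}

\end{document}
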